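# Enforced sparsity and the limits of consistency in spike and slab regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ishwaran and Rao (2011) proved an oracle property for the spike and slab posterior mean with a fixed number of predictors. They conjectured that in non-orthogonal designs any prior must enforce sparsity for such properties to hold. We prove a high-dimensional form of this conjecture and determine what is lost when sparsity is not enforced. The setting is Gaussian regression with known variance, $p\ge n$ predictors and $s\le p^{1/4}$ bounded signals, where $s\log p=o(n)$. The designs are those in which any $Ks$ columns are well conditioned, for a large constant $K$. For independent normal scale mixture priors obeying slab and sparsity conditions, we give a formula for the worst-case error of the posterior mean, sharp up to constants as long as it is bounded. We also give a necessary and sufficient condition for the minimax rate. The horseshoe, tuned as in the orthogonal case, violates this condition. For the two-component prior with a uniform inclusion probability, a unit-information slab and a negligible spike, the oracle property holds for all fixed sparse signals and all such designs if and only if $\log p=o(n^{1/3}(\log n)^{2/3})$. Beyond this threshold there are nearly orthogonal designs on which the lasso is consistent but the posterior discards every true predictor.

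*Keywords:* Enforced sparsity; Minimax rate; Oracle property; Posterior inconsistency; Selective shrinkage

## 1. Introduction

Spike and slab priors (Mitchell and Beauchamp, 1988; George and McCulloch, 1993) model each regression coefficient as either negligible or large. Ishwaran and Rao (2005) used the term for all normal hierarchies with random hypervariances, a class that also contains continuous priors such as the horseshoe (Carvalho et al., 2010). Their attraction is selective shrinkage: the posterior mean should send the zero coefficients to zero and leave the others alone.

Under orthogonality this is well understood. Priors expecting about the right number of signals yield minimax estimators (Johnstone and Silverman, 2004; Castillo and van der Vaart, 2012; van der Pas et al., 2014), and exact conditions for oracle risk are known for several families (Wakayama, 2026). For non-orthogonal designs and fixed $p$, Ishwaran and Rao (2011) obtained an oracle property in the sense of Fan and Li (2001). They used a two-component prior whose inclusion probability is uniform and whose rescaled spike variance is $O(n^{-1})$. They conjectured that some "enforced sparsity" of this kind is unavoidable without orthogonality, for discrete and continuous priors alike.

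Later theory for $p\ge n$ imposes much more sparsity than the orthogonal theory does. Narisetty and He (2014) let the rescaled slab variance exceed $p^2$. Castillo et al. (2015), Jiang and Sun (2019) and Gao et al. (2020) make the prior on sparse model sizes decay by a power of $p$ per variable. Song and Liang (2023) put all but $p^{-1-u}$ of the mass of each coefficient in a very short interval, and point out that their condition is only sufficient. Rossell (2022) argues that such priors lose power, and supports milder choices such as the uniform inclusion probability, whose multiplicity correction was studied by Scott and Berger (2010). To our knowledge, it has not been decided whether the stronger conditions are needed on the designs for which sparse estimation is usually studied.

We show that enforced sparsity is needed, and how much. All results assume Gaussian errors with known variance, $p\ge n$, at most $s\le p^{1/4}$ bounded signals and $s\log p=o(n)$. They concern the worst case over designs in which any $Ks$ columns are well conditioned.

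Theorem 1 treats independent hypervariances with an arbitrary distribution, subject to a slab condition and a bound on their average size. It expresses the error of the posterior mean through one truncated exponential moment of the prior. The upper and lower bounds match whenever this error is bounded. Theorem 2, under a weaker sparsity assumption, characterizes the priors that attain the minimax rate. For $p\asymp n$ and fixed $s$, its condition forces the $O(n^{-1})$ spike that Ishwaran and Rao suggested.

Theorem 3 returns to their hierarchical prior, with fixed signals, a slab variance of order $n$ and a spike variance $o(1/p)$. The oracle property survives exactly when $\log p=o(n^{1/3}(\log n)^{2/3})$. Past that point the posterior mean of every nonzero coefficient can tend to zero, although the model is correctly specified and the lasso is consistent.

Section 2 sets up the priors and designs. Section 3 gives the conditions, a key lemma and the three theorems. Section 4 discusses their scope, and the proofs are in the Appendix.

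## 2. Spike and slab regression

The data follow

$$y=X\beta_0+\varepsilon,\qquad \varepsilon\sim \mathrm N(0,I_n),\tag{1}$$

where $X$ is a deterministic $n\times p$ matrix. Fix a constant $A\ge1$. The vector $\beta_0$ belongs to the set $\mathcal B$ of vectors with at most $s$ nonzero entries, each at most $A$ in absolute value. Its support is $\alpha_0$. We put $L=\log p$ and assume throughout that, as $n\to\infty$,

$$p\ge n,\qquad 1\le s\le p^{1/4},\qquad sL=o(n).\tag{2}$$

Designs, priors and coefficients may depend on $n$. Norms are Euclidean or operator norms unless marked otherwise.

### 2.1. Rescaled spike and slab models

Let $Z=n^{-1/2}X$, with columns $Z_j$, and let $\theta_0=n^{1/2}\beta_0$. With known variance, the rescaled model of Ishwaran and Rao (2005, 2011) is equivalent to

$$(y\mid\theta)\sim\mathrm N(Z\theta,I_n),\qquad(\theta\mid\gamma)\sim\mathrm N(0,\Gamma),\qquad\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_p),\tag{3}$$

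together with a prior for $\gamma\in[0,\infty)^p$. We write $\Pi$ for the joint prior and $\mathbb E_\Pi$ for prior expectation. The estimator is $\hat\beta=n^{-1/2}\hat\theta$, where $\hat\theta=\mathbb E(\theta\mid y)$.

Two kinds of prior are considered. In the first, the $\gamma_j$ are i.i.d. The second is the hierarchical two-component prior

$$(\gamma_j\mid\varpi)\overset{\text{iid}}\sim(1-\varpi)\delta_w+\varpi\delta_W,\qquad\varpi\sim\mathrm{Beta}(1,B).\tag{4}$$

For this prior, $\alpha=\{j:\gamma_j=W\}$ is the model. The choice $B=1$ is that of Ishwaran and Rao (2011).

### 2.2. Designs

For $\kappa>1$, let $\mathcal X(m,\kappa)$ be the set of designs for which

$$\kappa^{-1}\|v\|^2\le\|Zv\|^2\le\kappa\|v\|^2\quad\text{whenever }v\text{ has at most }m\text{ nonzero entries}.\tag{5}$$

This is the sparse Riesz condition (Zhang and Huang, 2008). For large fixed $K$, the minimax error over $\mathcal B$ on a design in $\mathcal X(Ks,\kappa)$ has order $(sL/n)^{1/2}$, and the lasso attains it (Raskutti et al., 2011; Bickel et al., 2009). When $\kappa$ is near 1, all columns are nearly standardized and all pairwise correlations are small.

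Our lower bounds use the following *proxy design*. Split $\mathbb R^n$ into orthogonal coordinate blocks of dimensions $s$, $d=\lfloor n/2\rfloor$ and $d'=n-s-d$. Choose a unit vector $u$ in the first block and a set $J\subseteq\{s+1,\dots,p\}$. Let $Z_1,\dots,Z_s$ be the standard basis of the first block, and put

$$Z_j=\rho u+\Phi_j\quad(j\in J),\qquad \rho=\frac{1-\kappa^{-1/2}}{2\sqrt{Ks}}.\tag{6}$$

Here the $\Phi_j$ are independent $\mathrm N(0,I_d/d)$ vectors in the second block. The remaining columns are independent $\mathrm N(0,I_{d'}/d')$ vectors in the third block. Thus each variable in $J$ is a weak proxy for the direction $u$.

A matrix with $d$ rows, at most $p$ columns and independent $\mathrm N(0,1/d)$ entries preserves the norms of all $m$-sparse vectors within a factor $1\pm\delta$, with probability tending to one, if $d\ge C_\delta mL$ (Baraniuk et al., 2008). The terms $\rho u$ change $\|Zv\|$ by at most $\rho\sqrt{Ks}\,\|v\|$ for $Ks$-sparse $v$. By (2), the proxy design therefore lies in $\mathcal X(Ks,\kappa)$ with probability tending to one, for any fixed $K\ge1$ and $\kappa>1$.

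## 3. Enforced sparsity and the oracle property for the posterior mean

### 3.1. Conditions

For i.i.d. hypervariances we use the conditions

$$\Pi(n/A\le\gamma_1\le p^A)\ge p^{-A}\quad\text{and}\quad\mathbb E_\Pi\gamma_1^{1/A}\le p^A,\tag{7}$$

$$p\,\Pi(|\theta_1|>\sqrt L)\le AsL,\tag{8}$$

$$p\,\mathbb E_\Pi\min(\gamma_1,1)\le AsL.\tag{9}$$

Condition (7) asks for a slab that reaches the signals, and permits polynomial tails. Condition (8) says that the expected number of coefficients above the noise level exceeds $s$ by at most a logarithmic factor. Condition (9) also limits the width of the spike, and implies (8) by Chebyshev's inequality.

The rate is determined by

$$\begin{aligned}\Lambda(h)&=p\,\mathbb E_\Pi\big[(\cosh(h\theta_1)-1)\,1\{|\theta_1|\le\sqrt L\}\big],\\ h_n&=\sup\{h\in[0,\sqrt L]:\Lambda(h)\le sL\},\qquad r_n=\frac{L}{h_n}\sqrt{\frac sn}.\end{aligned}\tag{10}$$

Thus $r_n$ is the minimax rate multiplied by $\sqrt L/h_n\ge1$. It depends only on the part of the prior below the noise level.

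### 3.2. The rate of the posterior mean

The difficulty in proving an upper bound is that the posterior may use many more than $Ks$ variables, and such sets of columns need not be well conditioned. The following lemma overcomes this through the symmetry of the prior, with no penalty on model size. Write

$$R(\theta)=\exp\{\varepsilon^\top Z(\theta-\theta_0)-\tfrac12\|Z(\theta-\theta_0)\|^2\}$$

for the likelihood ratio.

**Lemma 1.** *Assume (1)–(3) and $\beta_0\in\mathcal B$. Let $\gamma$ be exchangeable, and suppose that for some constant $A_1\ge1$,*

$$\Pi(n/A\le\gamma_j\le p^A\mid\gamma_{-j})\ge p^{-A}\ \text{ a.s.},\qquad\mathbb P\Big\{\int R\,d\Pi\ge p^{-A_1s}\Big\}\to1.\tag{11}$$

*Fix $D\ge1$, put $k=2\lceil A_1s+D+2\rceil$, and let $X\in\mathcal X(3k,\kappa)$. There are constants $H,C\ge1$ such that, with probability tending to one, the following event has posterior probability at least $1-p^{-D}$. Fewer than $k$ coordinates satisfy $|\theta_j|>H\sqrt L$, and, with $T=\alpha_0\cup\{j:|\theta_j|>H\sqrt L\}$,*

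$$\|\theta-\theta_0\|\le C\big(\sqrt{sL}+\|Z_T^\top Z_{T^c}\theta_{T^c}\|+\|\theta_{T^c}\|\big).\tag{12}$$

Any excess over the minimax rate must therefore come from many small coefficients acting together. The function $\Lambda$ measures how easily they can do so.

**Theorem 1.** *Assume (1)–(3), with i.i.d. hypervariances satisfying (7) and (9). Fix $\kappa>1$.*

(i) *There are $K_0$ and $C$, depending only on $A$ and $\kappa$, such that*

$$\|\hat\beta-\beta_0\|\le\mathbb E\big(\|n^{-1/2}\theta-\beta_0\|\bigm| y\big)\le Cr_n$$

*with probability tending to one, uniformly over $X\in\mathcal X(K_0s,\kappa)$ and $\beta_0\in\mathcal B$.*

(ii) *Suppose that $h_n=o(\sqrt L)$. For every $K\ge1$ there are $c>0$ and sequences $X\in\mathcal X(Ks,\kappa)$ and $\beta_0\in\mathcal B$ such that*

$$\|\beta_0\|\ge c\min(r_n,1)\qquad\text{and}\qquad\|\hat\beta_{\alpha_0}\|/\|\beta_0\|\xrightarrow{\rm p}0.$$

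When $h_n\asymp\sqrt L$, the minimax lower bound replaces (ii). So $r_n$ is the exact order of the worst-case error whenever $r_n=O(1)$.

**Theorem 2.** *Assume (1)–(3), with i.i.d. hypervariances satisfying (7) and (8). Fix $\kappa>1$ and a sufficiently large $K$, depending only on $A$ and $\kappa$. Then $\|\hat\beta-\beta_0\|=O_p((sL/n)^{1/2})$, uniformly over $\mathcal X(Ks,\kappa)$ and $\mathcal B$, if and only if*

$$\Lambda(c\sqrt L)\le sL\quad\text{for some }c>0\text{ and all large }n.\tag{13}$$

**Remark 1.** We call (13) *enforced sparsity*. It implies

$$\mathbb E_\Pi\big[\theta_1^2\,1\{|\theta_1|\le\sqrt L\}\big]=O(s/p),\qquad\Pi(\sqrt L/2\le|\theta_1|\le\sqrt L)=O(sLp^{-1-c/2}).$$

The first bound is the $O(n^{-1})$ spike when $p\asymp n$ and $s$ is fixed. The second shows that an extra power of $p$, as in the conditions cited in Section 1, is necessary. On the other hand, (13) permits a spike of standard deviation $(s/p)^{1/2}$, whereas Song and Liang (2023) require a width of order $(sL)^{1/2}/p$ in our units. Their result allows unknown variance and needs only the lower inequality in (5).

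**Remark 2.** Consider the two-component prior with a nonrandom $\varpi\in[p^{-A},s/p]$, with $n\le W\le p^A$ and $pw\le sL$. For $h\le\sqrt L$,

$$\Lambda(h)\asymp pwh^2+p\varpi W^{-1/2}\int_0^{\sqrt L}(\cosh(hx)-1)\,dx.$$

Consequently

$$r_n^2\asymp\frac{pwL}{n}+\frac{sL^3}{n\log^2\{Ws/(p\varpi)\}}.$$

In particular, the prior with $w=0$, $W=n$ and the correct inclusion probability $s/p$ is not minimax when $\log p/\log n\to\infty$. Jiang and Sun (2019, Example 2.2) list $\varpi=1/p$ as meeting their condition on model size. That size is asymptotically Poisson, however, so the condition does not hold for it.

**Remark 3.** For the horseshoe, $\gamma_1^{1/2}/\tau$ is half-Cauchy, and $\theta_1$ has density of order $\tau^{-1}\log(1+\tau^2/x^2)$ (Carvalho et al., 2010). The choice $\tau=s/p$ gives a minimax posterior mean under orthogonality (van der Pas et al., 2014). It satisfies (7) and (9), and

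$$\Lambda(h)\asymp s\int_0^{\sqrt L}(\cosh(hx)-1)x^{-2}\,dx.$$

Hence $h_n\asymp L^{-1/2}\log L$ and

$$r_n^2\asymp\frac{s(\log p)^3}{n(\log\log p)^2}.$$

This loss is already present when $p=n$, for every $\kappa>1$.

### 3.3. The oracle threshold

We now take the hierarchical prior (4), with

$$1\le B\le p^A,\qquad n/A\le W\le p^A,\qquad w\ge0,\quad pw\to0.\tag{14}$$

Define $\ell=\log\{W(1+B/p)\}$. Up to a constant factor, this is the penalty per variable that remains after the number of models of each size has been accounted for. Let $\hat\beta_{\rm OLS}$ be the least squares estimator constrained to $\alpha_0$.

**Theorem 3.** *Assume (1)–(4) and (14). Let $s$ be fixed, and let $\beta_0\in\mathcal B$ have $s$ nonzero entries that do not depend on $n$. Fix $\kappa>1$ and a sufficiently large $K$, depending only on $A$ and $\kappa$.*

(i) *If $L^3=o(n\ell^2)$, then for every sequence $X\in\mathcal X(Ks,\kappa)$,*

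$$\Pi(\alpha=\alpha_0\mid y)\xrightarrow{\rm p}1\qquad\text{and}\qquad n^{1/2}\|\hat\beta-\hat\beta_{\rm OLS}\|\xrightarrow{\rm p}0.$$

(ii) *There is $c>0$, not depending on $\beta_0$, with the following property. If $\|\beta_0\|^2+\|\beta_0\|^4\le cL^3/(n\ell^2)$ for all large $n$, then for some sequence $X\in\mathcal X(Ks,\kappa)$,*

$$\Pi(\alpha\cap\alpha_0=\emptyset\mid y)\xrightarrow{\rm p}1\qquad\text{and}\qquad\hat\beta_{\alpha_0}\xrightarrow{\rm p}0.$$

*Thus the oracle property holds for all such coefficients and designs if and only if $L^3=o(n\ell^2)$. The same condition is necessary and sufficient for consistency.*

**Remark 4.** If $W\asymp n$ and $B\le p$, the condition reads

$$\log p=o\big(n^{1/3}(\log n)^{2/3}\big).$$

When $\log p$ is of larger order than this threshold, (ii) applies to every fixed signal, however strong. If instead $B\ge p^{1+\delta}$ or $W\ge p^\delta$ for some $\delta>0$, then $\ell\asymp L$, and (i) covers the whole range $\log p=o(n)$.

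**Remark 5.** The threshold has a simple informal explanation. Including one particular variable costs $\log p$ in log prior probability. In the design (6), almost any $t$ proxies can replace that variable, so their identities cost nothing, and fitting their coefficients costs about $t\log n$. They also inflate the error variance by about $1/t$, which costs $n/t^2$ in log likelihood. The minimum of $t\log n+n/t^2$ has order $n^{1/3}(\log n)^{2/3}$.

**Remark 6.** A wide spike causes failure much earlier. Let the prior be any distribution on $[w,W]^p$, with $W=O(n)$ and $pw/(nL)\to\infty$. Use (6) with $s=1$ and $J=\{2,\dots,p\}$, but with $d=\lceil CL\rceil$ for a large constant $C$. Since $d^2/p\to0$, Chebyshev's inequality gives $ZZ^\top\succeq\frac12p\rho^2uu^\top$ with probability tending to one. Fix such a design in $\mathcal X(K,\kappa)$.

With $\Sigma=I+Z\Gamma Z^\top$, we have $\mathbb E(\theta_1\mid\gamma,y)=\gamma_1u^\top\Sigma^{-1}y$, where $u=Z_1$. The vector $\Sigma^{-1}u$ lies in the first two blocks, and $\|\Sigma^{-1}u\|^2\le u^\top\Sigma^{-1}u\le2/(pw\rho^2)$. Therefore

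$$|\hat\beta_1|=O_p\Big(\frac n{pw}+\sqrt{\frac{nL}{pw}}\Big)=o_p(1).$$

So the tuning $w=1/n$, $W=n$ loses selective shrinkage once $p/(n^2\log n)\to\infty$.

## 4. Discussion

Multiplicity correction controls the chance that a null variable enters the model by itself. It does not stop many null variables from jointly imitating a true one. Condition (13) is exactly what prevents this at the minimax scale, and Theorem 3 shows that the imitation can destroy consistency. The tendency of exchangeable priors to over-reward redundant variables motivated the dilution priors of George (2010). Our examples need no strongly correlated pair of variables. Related constructions, which trade one coefficient against many weakly correlated ones, appear in lower bounds for confidence intervals (Cai and Guo, 2017).

The results are asymptotic and worst-case, and we have not tracked constants. They do not imply failure on designs in which far larger sets of columns are well conditioned. Known variance and Gaussian errors restrict the positive results, although they also show that the failures owe nothing to misspecification. We have not treated design-dependent priors such as $g$-priors, and we have found sharp results for a hyperprior only in the case (4).

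## Appendix. Proofs

Throughout, $n$ is large, $C$ denotes a constant that may change from line to line, and "w.h.p." means with probability tending to one. We argue along arbitrary sequences of designs and coefficients, which gives uniformity.

We first record two standard bounds (compare Ghosal et al., 2000). Since $\mathbb ER(\theta)=1$, the second condition in (11) and Markov's inequality give, for any nonrandom function $\varphi(\gamma,\theta)\ge0$,

$$\mathbb E(\varphi\mid y)\le p^{A_1s+1}\,\mathbb E_\Pi\varphi\quad\text{w.h.p.}\tag{A.1}$$

For any nonrandom probability measure $Q$, Jensen's inequality gives

$$\log\int R\,d\Pi\ge-\mathrm{KL}(Q\|\Pi)-\int\|Z(\theta-\theta_0)\|^2dQ-O_p(1).\tag{A.2}$$

Here we used that $\varepsilon^\top\int Z(\theta-\theta_0)\,dQ$ is centered normal, with variance at most the integral on the right.

Finally, for $a\ge1$ the $\mathrm N(0,\gamma/a^2)$ law is at most $a$ times the $\mathrm N(0,\gamma)$ law. Hence

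$$\mathbb E_\Pi f(\theta_1/a)\le a\,\mathbb E_\Pi f(\theta_1)\qquad(f\ge0).\tag{A.3}$$

**Proof of Lemma 1.** *Step 1.* We show that, for a suitable constant $M\ge1$, the posterior concentrates on

$$\mathcal D=\{\theta:|Z_j^\top Z(\theta-\theta_0)|\le M(\sqrt L+|\theta_j|/n)\text{ for all }j\}.$$

This is a relaxed form of the constraint of Candès and Tao (2007). The argument is a conditional version of bounded shrinkage (Johnstone and Silverman, 2004).

Condition on $(\gamma_{-j},\theta_{-j},y)$. Put

$$a=\|Z_j\|^2,\qquad z=Z_j^\top(y-Z_{-j}\theta_{-j}),\qquad\nu=(1+a\gamma_j)^{-1},\qquad\nu_0=\kappa A/n.$$

The conditional posterior of $\gamma_j$ is its conditional prior weighted by $\nu^{1/2}e^{-z^2\nu/(2a)}$. By (11), the total weight is at least $p^{-2A}e^{-z^2\nu_0/(2a)}$. So $z^2(\nu-\nu_0)\le CL$ except with conditional probability $p^{-D-2}$. Since $\nu\le1$, this inequality implies $|z|\nu\le|z|\nu_0+\sqrt{CL}$.

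Given $\gamma_j$ as well, $g_j=Z_j^\top(y-Z\theta)=z-a\theta_j$ is normal with mean $z\nu$ and variance at most $\kappa$. Using $|z|\le|g_j|+\kappa|\theta_j|$, we obtain

$$|g_j|\le C(\sqrt L+|\theta_j|/n)$$

except with posterior probability $3p^{-D-2}$. Also $\max_j|Z_j^\top\varepsilon|\le2\sqrt{\kappa L}$ w.h.p. A union bound gives $\Pi(\mathcal D^c\mid y)\le3p^{-D-1}$ w.h.p.

*Step 2.* Let $H=200\kappa M$, and call a coordinate large if $|\theta_j|>H\sqrt L$. We claim that

$$\Pi(\theta\in\mathcal D\text{ and }\theta\text{ has at least }k\text{ large coordinates})\le p^{-k/2}.\tag{A.4}$$

The proof adapts the sphere-packing bound of coding theory. Fix $\theta$ with at least $k$ large coordinates, and put $N=\lfloor p/(2k)\rfloor\ge p^{1/2}$. We construct $N^k$ signed permutations of $\theta$.

Suppose first that at least $p/2$ coordinates have modulus at most $H\sqrt L/2$. Form $k$ disjoint blocks of $N$ such coordinates, and choose distinct large coordinates $i_1,\dots,i_k$. For each choice of one index $j_l$ from each block, swap $\theta_{i_l}$ and $\theta_{j_l}$ for every $l$. In the opposite case, form the blocks from coordinates of modulus greater than $H\sqrt L/2$, and change the sign of every $\theta_{j_l}$.

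Take two members of this family, and let $v$ be their difference. Each block $l$ in which their choices differ contributes at most three indices to the support of $v$. There is a number $a_l>H\sqrt L/2$ that bounds both vectors at these indices, and $|v_j|\ge a_l/2$ at one of them. If both vectors belonged to $\mathcal D$, then (5) would give

$$\frac1{4\kappa}\sum_la_l^2\le\|Zv\|^2=\sum_jv_jZ_j^\top Zv\le12M\sum_la_l\Big(\sqrt L+\frac{a_l}n\Big)\le12M\Big(\frac2H+\frac1n\Big)\sum_la_l^2.$$

This is false for large $n$. So at most one member of the family lies in $\mathcal D$.

The same conclusion holds after a common signed permutation is applied to all members. If that permutation is uniformly random, each member becomes uniform on the orbit of $\theta$. Hence at most a fraction $N^{-k}$ of the orbit lies in $\mathcal D$. The prior is invariant under signed permutations, which proves (A.4). By (A.1), the event in (A.4) has posterior probability at most $p^{-D-1}$ w.h.p.

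*Step 3.* Let $\theta\in\mathcal D$ have fewer than $k$ large coordinates, and put $\delta=\theta-\theta_0$. Then $|T|\le2k$ and $\delta_{T^c}=\theta_{T^c}$, so

$$\kappa^{-1}\|\delta_T\|\le\|Z_T^\top Z_T\delta_T\|\le M\Big(\sqrt{2kL}+\frac{\|\theta_0\|+\|\delta_T\|}n\Big)+\|Z_T^\top Z_{T^c}\theta_{T^c}\|.$$

Since $\|\theta_0\|\le A\sqrt{sn}$, this gives (12). □

**Proof of Theorem 1(i).** Apply (A.2) with $Q$ equal to the prior conditioned on the following event: $\gamma_j\in[n/A,p^A]$ and $|\theta_j-\theta_{0,j}|\le1$ for $j\in\alpha_0$, and $\gamma_j\le1$ for $j\notin\alpha_0$. By (7) and (9), this event has probability at least $p^{-Cs}$. Under $Q$ the coordinates outside $\alpha_0$ are independent and centered, so

$$\int\|Z(\theta-\theta_0)\|^2dQ\le\kappa s+2\kappa AsL.$$

Thus (11) holds with $A_1$ depending only on $A$ and $\kappa$. Apply Lemma 1 with $D=2A(A+1)+3$, and choose $K_0$ so that $K_0s\ge3k$.

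Put $h=h_n/H$ and $\bar\theta_j=\theta_j1\{|\theta_j|\le H\sqrt L\}$. By (A.3),

$$\{\mathbb E_\Pi\cosh(h\bar\theta_1)\}^p\le\exp\{H\Lambda(h_n)\}\le p^{Hs}.\tag{A.5}$$

We have $|h\bar\theta_j|\le L$, and $\log\cosh x\ge x^2/(3L)$ for $|x|\le L$. Therefore $\mathbb E_\Pi\exp\{h^2\|\bar\theta\|^2/(3L)\}\le p^{Hs}$. It follows that $\|\bar\theta\|\le C\sqrt sL/h_n$ except with prior probability $p^{-k}$.

Next fix a set $T$ with $|T|\le2k$ and a unit vector $v\in\mathbb R^T$. Put $a_j=Z_j^\top Z_Tv$ for $j\notin T$. By (5), any $s$ of these numbers have Euclidean norm at most $\kappa$. The $s$ largest in modulus thus contribute at most $\kappa H\sqrt{sL}$ to $\sum_ja_j\bar\theta_j$, and the others satisfy $|a_j|\le\kappa/\sqrt s$. Write $\sum'$ for the sum over those others. Symmetry and (A.5) give

$$\mathbb E_\Pi\exp\Big(\frac{h\sqrt s}\kappa{\sum}'a_j\bar\theta_j\Big)\le p^{Hs}.$$

So $\sum_ja_j\bar\theta_j\le C\sqrt sL/h_n$ except with prior probability $p^{-4k}$. Take a union bound over $T$ and over a $1/2$-net of each unit sphere, which involves at most $p^{3k}$ pairs. Except with prior probability $p^{-k}$,

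$$\max_{|T|\le2k}\|Z_T^\top Z_{T^c}\bar\theta_{T^c}\|\le C\sqrt sL/h_n.$$

Combining these bounds with (A.1) and (12), we have w.h.p.

$$\Pi(\|\theta-\theta_0\|>C\sqrt n\,r_n\mid y)\le2p^{-D}.\tag{A.6}$$

It remains to control the posterior tails. Let $\delta=\theta-\theta_0$, and let $\tau_k$ be the $k$th largest of the $|\theta_j|$. Applying (5) to the union of $\alpha_0$ and the $k$ largest coordinates gives $\|\delta\|\le C(\|Z\delta\|+p\tau_k)$.

Since the divergence of the posterior from the prior is nonnegative, $\mathbb E(\log R\mid y)\ge\log\int R\,d\Pi$. Also $\log R\le\|\varepsilon\|^2-\|Z\delta\|^2/4$. Hence $\mathbb E(\|Z\delta\|^2\mid y)\le Cn$ w.h.p.

By (7), for $x\ge x_0=p^{A(A+1)}$,

$$\Pi(\tau_k>x)\le(p^{A+1}x^{-2/A})^k\le x^{-k/A}.$$

Since $k\ge4A$, this gives $\mathbb E_\Pi[\tau_k^21\{\tau_k>x_0\}]\le Cp^{-k}$. By (A.1), we conclude that $\mathbb E(\|\delta\|^2\mid y)\le p^D$ w.h.p. The Cauchy–Schwarz inequality and (A.6) complete the proof. □

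**Two lemmas for the proxy design.** We take $\alpha_0=\{1,\dots,s\}$, and identify $\theta_0$ with its restriction $bu$ to $\alpha_0$, where $b=\|\theta_0\|$. Let $\varepsilon_0$ and $e$ be the first two blocks of $\varepsilon$, and put $U=\rho\sum_{j\in J}\theta_j$. The likelihood ratio of the first two blocks is

$$\exp\{\tfrac12\|\varepsilon_0\|^2-\tfrac12\|\varepsilon_0+(b-U)u-\theta_{\alpha_0}\|^2\}\,F(\theta_J),\qquad F(x)=e^{\,e^\top\Phi x-\|\Phi x\|^2/2}.\tag{A.7}$$

Let $\mathcal I$ be its prior integral. Under a product prior, the third block does not affect the posterior of $(\theta_{\alpha_0},\theta_J)$.

Our lower bounds for $\mathcal I$ will hold w.h.p. jointly in the design and the noise. By Fubini's theorem, they then hold w.h.p. for some deterministic sequence of designs in $\mathcal X(Ks,\kappa)$. We always fix such a sequence before using them.

The first lemma is a second moment calculation of the kind used in sparse detection (Ingster et al., 2010), carried out conditionally on the noise.

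**Lemma 2.** *Let $Q$ be a nonrandom probability measure on $\{x\in\mathbb R^J:\|x\|^2\le V\}$, where $V\le d$. If $\iint\cosh(3x^\top x')\,dQ\,dQ\to1$, then*

$$\log\int F\,dQ\ge-V^2/d-O_p(1).$$

**Proof.** Put $v=\|x\|^2/d$ and $f(x)=\mathbb E(F(x)\mid e)$. Gaussian integration gives

$$\log f(x)=-\frac d2\log(1+v)+\frac{\|e\|^2v}{2(1+v)}\ge-\frac{dv^2}2-\frac{(\|e\|^2-d)^2}{4d}.$$

The last term is $O_p(1)$. It therefore suffices to show that $Y=\int(F/f)\,dQ\xrightarrow{\rm p}1$. Clearly $\mathbb E(Y\mid e)=1$.

Let $S$ be the Gram matrix of $x$ and $x'$, divided by $d$, and let $\mathbf 1=(1,1)^\top$. Then

$$\log\mathbb E\{F(x)F(x')\mid e\}=-\frac d2\log\det(I+S)+\frac{\|e\|^2}2\{2-\mathbf 1^\top(I+S)^{-1}\mathbf 1\}.$$

If the off-diagonal entry $S_{12}$ is replaced by zero, this becomes $\log\{f(x)f(x')\}$. Its derivative in $S_{12}$ is

$$\frac{d\,S_{12}}{\det(I+S)}+\|e\|^2a_1a_2,\qquad a=(I+S)^{-1}\mathbf 1.$$

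As $S_{12}$ moves to zero, $S$ stays nonnegative definite and $|S_{12}|\le1$. The derivative is therefore at most $d+\|e\|^2$ in modulus. On the event $\|e\|^2\le2d$, which holds w.h.p.,

$$\mathbb E(Y^2\mid e)\le\iint e^{3|x^\top x'|}\,dQ\,dQ\to1.$$

The limit follows from the hypothesis, because $e^{|t|}-1\le\epsilon+C_\epsilon(\cosh t-1)$ for every $\epsilon>0$. □

**Lemma 3.** *Let the hypervariances be i.i.d. and satisfy (8). Fix a sequence of proxy designs with $u=s^{-1/2}(1,\dots,1)^\top$. If $\mathcal I\ge p^{-s/3}$ w.h.p., then $\max_{i\le s}|\hat\theta_i|\le7\sqrt L$ w.h.p.*

**Proof.** Put $\zeta=(b-U)/\sqrt s$ and $\psi(z)=\mathbb E_\Pi e^{-(z-\theta_1)^2/2}$. Then

$$\mathcal I=e^{\|\varepsilon_0\|^2/2}\int\prod_{i\le s}\psi(\zeta+\varepsilon_i)\,F(\theta_J)\,d\Pi.\tag{A.8}$$

The function $\psi/\sqrt{2\pi}$ is the density of $\theta_1$ plus an independent standard normal variable. It is even and decreasing in $|z|$. For $|z|\ge4\sqrt L$, conditions (2) and (8) give

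$$|z|\psi(z)\le2\int_{2\sqrt L}^\infty\psi\le C(AsL/p+p^{-1/2})\le p^{-2/5}.$$

Given $\theta_J$ and $y$, the mean of $\theta_i$ is an average of the numbers $(\zeta+\varepsilon_i)\gamma_i/(1+\gamma_i)$. Its modulus is therefore at most $|\zeta+\varepsilon_i|$.

W.h.p., $\max_{i\le s}|\varepsilon_i|\le\sqrt L$. The region $|\zeta|\le5\sqrt L$ then contributes at most $6\sqrt L$ to each $|\hat\theta_i|$. Its complement contributes at most

$$e^{\|\varepsilon_0\|^2/2}\,p^{-2s/5}\,\mathcal I^{-1}\int F\,d\Pi=o_p(1),$$

because $\|\varepsilon_0\|^2=O_p(s)$ and $\mathbb E\int F\,d\Pi=1$. □

**Proof of Theorem 1(ii).** Let $q=\mathbb E_\Pi\min(\gamma_1,1)\le AsL/p$. Then $\mathbb E_\Pi[\theta_1^21\{|\theta_1|\le\sqrt L\}]\le Lq$. Since $\cosh x-1\le x^2$ for $|x|\le1$, it follows that $h_n\ge(AL)^{-1/2}$. Since $h_n<\sqrt L$, continuity gives $\Lambda(h_n)=sL$.

Put $\lambda=4h_n$, and define the tilted law

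$$Q_1(dx)=z_1^{-1}e^{\lambda x}\,1\{|x|\le\sqrt L/4\}\,\Pi(\theta_1\in dx),$$

where $z_1$ is the normalizing constant. Let $\mu$ and $\mu_2$ be its first two moments. On its support $e^{\lambda|x|}\le p^{o(1)}$, because $h_n=o(\sqrt L)$. By symmetry of the prior, $1-q\le z_1\le1+qp^{o(1)}\le2$, and

$$\frac{sL}{8p\lambda}\le\mu\le qp^{o(1)},\qquad\mu_2\le C\sqrt L\,\mu.\tag{A.9}$$

The lower bound for $\mu$ uses $x\sinh x\ge\cosh x-1$ and (A.3) with $a=4$. The upper bound uses $\sinh x\le xe^x$, and the bound for $\mu_2$ uses $x\cosh x\le(1+x)\sinh x$, both for $x\ge0$.

Let $c_0$ be a small constant, on which the constants $C$ below do not depend. Set

$$\Delta=c_0\min(sL/h_n,\sqrt{sn}),\qquad|J|=\lfloor\Delta/\mu\rfloor.$$

By (A.9), $|J|\le32c_0p$, so this choice is possible. Also $\Delta/\sqrt L\to\infty$ and $\Delta\le CsL^{3/2}$.

Under the product measure $Q_1^J$, the sum $\sum_J\theta_j$ has mean $\Delta-o(1)$. Its variance and the mean of $\|\theta_J\|^2$ are at most $C\sqrt L\,\Delta=o(\Delta^2)$. With probability at least $1/2$, therefore,

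$$\Delta/2\le\sum_J\theta_j\le2\Delta\qquad\text{and}\qquad\|\theta_J\|^2\le V:=C\sqrt L\,\Delta.\tag{A.10}$$

The corresponding range of $U$ has length at most $C\sqrt sL^{3/2}$. So there is a nonrandom $b\in[\rho\Delta/2,2\rho\Delta]$ such that the event $E$ defined by (A.10) and $|U-b|\le\sqrt s$ has $Q_1^J(E)\ge L^{-2}$. Take $\theta_0=bu$, with $u$ as in Lemma 3. Then $\beta_0\in\mathcal B$ and $\|\beta_0\|\asymp\min(r_n,1)$.

Let $Q$ be $Q_1^J$ conditioned on $E$. For two independent draws $x,x'$ from $Q_1^J$, the inequality $e^t\le1+t+t^2e^{|t|}$ gives

$$\mathbb Ee^{\pm3x^\top x'}\le(1+3\mu^2+9\mu_2^2p^{3/16})^{|J|}\le\exp(\Delta\mu p^{3/16+o(1)})\le1+p^{-1/4}.$$

In the last step we used $\Delta\mu\le s^2p^{-1+o(1)}\le p^{-1/2+o(1)}$. Conditioning both draws on $E$ multiplies the mean of $\cosh(3x^\top x')-1$ by at most $L^4$. Moreover, $V^2/d\le Cc_0^2sL$, so $V\le d$. Thus Lemma 2 applies to $Q$.

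On $E$, the density of the prior with respect to $Q_1^J$ is

$$z_1^{|J|}e^{-\lambda\sum_J\theta_j}\ge e^{-2q|J|-2\lambda\Delta}\ge p^{-Cc_0s}.$$

Also $|\zeta|\le1$ on $E$, and $\psi(z)\ge e^{-z^2/2}/2$ because $\Pi(\gamma_1\le1)\to1$. Substituting in (A.8) gives

$$\log\mathcal I\ge-Cc_0sL-o_p(sL).$$

For small $c_0$, Lemma 3 now shows that w.h.p. $\|\hat\beta_{\alpha_0}\|\le7\sqrt{sL/n}=o(\|\beta_0\|)$. □

**Proof of Theorem 2.** Keep the notation $q=\mathbb E_\Pi\min(\gamma_1,1)$. Suppose that (13) holds. By (8) and the first bound in Remark 1,

$$pq\le2p\,\mathbb E_\Pi\min(\theta_1^2,1)\le(2A+2)sL.$$

Theorem 1(i) applies with $2A+2$ in place of $A$, and $h_n\asymp\sqrt L$. This proves sufficiency.

If (13) fails, pass to a subsequence along which $h_n=o(\sqrt L)$. If $pq\le8AsL$ infinitely often, Theorem 1(ii) rules out the minimax rate. We may therefore assume that $pq>8AsL$. By (8),

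$$\Pi(\gamma_1>L)\le4\,\Pi(|\theta_1|>\sqrt L)<q/2.$$

Use the proxy design with $|J|=\lfloor s\sqrt L/q\rfloor=o(p)$, with $u$ as in Lemma 3, and with $b=\sqrt s\min(L^{2/3},\sqrt n)$. Then $\beta_0\in\mathcal B$ and $b/\sqrt{sL}\to\infty$.

Put $v_j=\min(\gamma_j,1)$ and $v_+=\sum_Jv_j$. Let $E$ be the event that $\max_J\gamma_j\le L$ and $s\sqrt L/4\le v_+\le2s\sqrt L$. Given $\gamma_j\le L$, the mean of $v_j$ lies in $[q/2,q]$ and bounds its variance. Chebyshev's inequality therefore gives $\Pi(E)\ge\frac12e^{-s\sqrt L}$.

Define $Q$ as follows. Draw $\gamma_J$ from the prior conditioned on $E$. Then draw independent $\theta_j\sim\mathrm N(\lambda v_j,v_j)$ for $j\in J$, where $\lambda=b/(\rho v_+)$. For $i\le s$, draw $(\gamma_i,\theta_i)$ independently from the prior conditioned on $|\theta_i|\le1$. By (A.3) and (8), this last event has probability at least $1/(2\sqrt L)$.

On $E$ we have $\lambda^2v_+\le CsL^{5/6}$. The divergence of $\mathrm N(\lambda v_j,v_j)$ from $\mathrm N(0,\gamma_j)$ is at most $v_j(\lambda^2+\log L)/2$. Hence $\mathrm{KL}(Q\|\Pi)=o(sL)$.

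Given $\gamma_J$, the variable $U$ has mean $b$ and variance $\rho^2v_+$. Averaged over $\Phi$, the integral in (A.2) for the first two blocks is thus at most

$$s+\mathbb E_Q\{(\rho^2+1+\lambda^2)v_+\}=o(sL).$$

So $\log\mathcal I\ge-o_p(sL)$. Lemma 3 gives $\|\hat\theta-\theta_0\|\ge b-7\sqrt{sL}$ w.h.p., which proves necessity. □

**Proof of Theorem 3.** *Step 1: bounds used in both parts.* Let $\pi(t)=\Pi(|\alpha|=t)$ and $\omega=p/(p+B)$, so that $\ell=\log(W/\omega)$. Then

$$\pi(0)=\frac B{p+B}\ge\frac1{2p},\qquad\frac{\pi(t+1)}{\pi(t)}=\frac{p-t}{p-t+B-1}.$$

The ratio is at most $\min(1,2\omega)$, and it is at least $\omega/2$ for $t\le p/2$. Also $\Pi(\gamma_j=W\mid\gamma_{-j})\ge1/(p+B)$.

Apply (A.2) to the prior conditioned on $\alpha=\alpha_0$ and $\max_{j\in\alpha_0}|\theta_j-\theta_{0,j}|\le1$. Because $pw\to0$ and $W\ge n/A$, we obtain

$$\int R\,d\Pi\ge\Pi(\alpha=\alpha_0)\,W^{-s/2}e^{-O_p(1)}.\tag{A.11}$$

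Thus (11) holds, with $A+1$ in place of $A$ and with $A_1$ depending only on $A$. Apply Lemma 1 with $D=A_1s+A+4$, and take $Ks\ge3k$.

By (A.1), $\mathbb E(\|\theta-\theta_0\|^2\mid y)\le p^{D-1}$ w.h.p. Call an event *negligible* if its posterior probability is $O(p^{-D})$ w.h.p. By the Cauchy–Schwarz inequality, such an event contributes $o_p(1)$ to the posterior means of $1$, $\|\theta-\theta_0\|$ and $\|\theta\|$. By (A.1), every event of prior probability at most $p^{-k}$ is negligible.

Let $\xi_j=\theta_j1\{j\notin\alpha\}$. Given $\alpha$, each $Z_i^\top Z\xi$ is centered normal with variance at most $\kappa^2pw\to0$, and $\|\xi\|^2$ is stochastically at most $w\chi_p^2$. Outside a negligible event, therefore, $\|\xi\|\le1$ and $\max_i|Z_i^\top Z\xi|\le\sqrt L$. Put $f=|\alpha\setminus\alpha_0|$. At most $f$ slab coordinates lie outside $T$, and each has modulus at most $H\sqrt L$. So (12) gives, outside a negligible event,

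$$\|\theta-\theta_0\|\le C(1+f)\sqrt L.\tag{A.12}$$

A slab coordinate fails to be large with prior probability at most $H\sqrt{L/W}$. For $t\ge2k$, the prior probability that $|\alpha|=t$ and fewer than $k$ coordinates are large is thus at most

$$\pi(t)\,2^t\big(H\sqrt{L/W}\big)^{t/2}\le(CLe^{-\ell})^{t/4}.\tag{A.13}$$

Since $Le^{-\ell}\le L/W\to0$, the event $|\alpha|>L$ is negligible.

*Step 2: proof of (i).* Here $L^3\le Ae^\ell\ell^2$, so $L\le e^{2\ell/5}$. Since $\ell=O(L)$, (A.13) shows that $|\alpha|\le CL/\ell$ outside a negligible event. Then (A.12) gives $\|\theta-\theta_0\|\le CL^{3/2}/\ell=o(\sqrt n)$. Together with $\|\xi\|\le1$, this forces $\alpha\supseteq\alpha_0$.

For a strict superset $\alpha$ of $\alpha_0$, let $E_\alpha$ be the event that the model is $\alpha$ and that $|\theta_j|\le C(1+f)\sqrt L$ for $j\in\alpha\setminus\alpha_0$. Let $P$ be the projection onto the span of $Z_{\alpha_0}$. Let $R_\perp$ be the likelihood ratio of $(I-P)y$, which does not involve $\theta_{\alpha_0}$. Bound the prior density of $\theta_{\alpha_0}$ by $(2\pi W)^{-s/2}$ and integrate over $\theta_{\alpha_0}$. This gives

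$$\int_{E_\alpha}R\,d\Pi\le(\kappa/W)^{s/2}e^{\|P\varepsilon\|^2/2}\int_{E_\alpha}R_\perp\,d\Pi.$$

The last integral has expectation $\Pi(E_\alpha)\le\Pi(\alpha)(Cf\sqrt{L/W})^f$. The total prior probability of the supersets with $f$ extra variables, divided by that of $\alpha_0$, equals

$$\binom{s+f}f\frac{\pi(s+f)}{\pi(s)}\le(1+f)^s(2\omega)^f.$$

By (A.11) and (A.12), apart from negligible events the strict supersets contribute to $\mathbb E(1+\|\theta-\theta_0\|\mid y)$ at most

$$O_p(1)\sum_{1\le f\le CL/\ell}(1+f)^{s+1}\sqrt L\,\big(Cf\omega\sqrt{L/W}\big)^f.$$

Throughout this sum, $Cf\omega\sqrt{L/W}\le CL^{3/2}/(\ell\sqrt n)\le1/2$. The sum is therefore $O(\omega L/\sqrt W)=O(Le^{-\ell/2})=o(1)$. Hence $\Pi(\alpha=\alpha_0\mid y)\xrightarrow{\rm p}1$, and

$$\hat\theta-\theta_0=\Pi(\alpha=\alpha_0\mid y)(\tilde\theta-\theta_0)+o_p(1),\qquad\tilde\theta=\mathbb E(\theta\mid\alpha=\alpha_0,y).$$

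Put $\Omega=I+wZ_{\alpha_0^c}Z_{\alpha_0^c}^\top$, so that $\|\Omega-I\|\le\kappa pw\to0$. By normal conjugacy,

$$\tilde\theta_{\alpha_0}=(Z_{\alpha_0}^\top\Omega^{-1}Z_{\alpha_0}+W^{-1}I)^{-1}Z_{\alpha_0}^\top\Omega^{-1}y,\qquad\tilde\theta_{\alpha_0^c}=wZ_{\alpha_0^c}^\top\Omega^{-1}(y-Z_{\alpha_0}\tilde\theta_{\alpha_0}).$$

Because $\|\theta_0\|/W\to0$, the first expression equals $\theta_{0,\alpha_0}+(Z_{\alpha_0}^\top Z_{\alpha_0})^{-1}Z_{\alpha_0}^\top\varepsilon+o_p(1)$. The second has norm $O_p(w\sqrt p)=o_p(1)$. This proves (i).

*Step 3: proof of (ii).* Use the proxy design with $J=\alpha_0^c$, $b=\|\theta_0\|$ and $u=\theta_0/b$. The third block contains no columns, so $\mathcal I=\int R\,d\Pi$. The hypothesis and $L=o(n)$ imply $L/\ell\to\infty$. Set

$$t=\lfloor L/(20\ell)\rfloor,\qquad x=b/(\rho t),\qquad V=4tx^2+1.$$

Then $x\ge1/t$ and $V=o(n)$. Moreover,

$$\frac{x^2}L\le C\|\beta_0\|^2\frac{n\ell^2}{L^3},\qquad\frac{V^2}{dL}\le C\|\beta_0\|^4\frac{n\ell^2}{L^3}+o(1),$$

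where $C$ does not depend on $\beta_0$. Choose $c$ so small that $2x\le\sqrt L/4$ and $V^2/d\le L/10$.

Let $E$ be the event that $\alpha\subseteq J$, $|\alpha|=t$, $|\theta_j-x|\le1/t$ for all $j\in\alpha$, and

$$\|\xi\|^2\le2pw,\qquad\|\xi\|_\infty\le p^{-1/3},\qquad\Big|\sum_J\xi_j\Big|\le1.$$

Given $|\alpha|=t$, the restrictions on $\xi$ and the restriction $\alpha\subseteq J$ have prior probability tending to one. Since $t\le AW$ and $x^2\le W$,

$$\Pi(E)\ge\frac{\pi(0)}2\Big(\frac\omega{Ct\sqrt W}\Big)^t\ge\pi(0)e^{-2\ell t}\ge\pi(0)p^{-1/10}.$$

Let $Q$ be the law of $\theta_J$ given $E$. It is supported on $\{\|\theta_J\|^2\le V\}$. For two independent draws, with models $\alpha$ and $\alpha'$,

$$|\theta_J^\top\theta_J'|\le|\alpha\cap\alpha'|L/16+t\sqrt Lp^{-1/3}+2pw.$$

The last two terms tend to zero. A given set of $i$ indices lies in $\alpha'$ with probability at most $(t/|J|)^i$. Hence

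$$\mathbb E\,p^{3|\alpha\cap\alpha'|/16}\le(1+tp^{3/16}/|J|)^t\to1,$$

and Lemma 2 applies.

On $E$ we have $|U-b|\le2\rho$ and $\|\theta_{\alpha_0}\|\le1$. The first factor of (A.7) is therefore at least $e^{-O_p(1)}$, uniformly on $E$. It follows that $\int R\,d\Pi\ge\pi(0)p^{-1/4}$ w.h.p. Fix a deterministic sequence of designs in $\mathcal X(Ks,\kappa)$ with this property.

On the other hand,

$$\Pi(\alpha\cap\alpha_0\ne\emptyset,\ |\alpha|\le L)\le\sum_{1\le j\le L}\pi(j)\frac{sj}p\le\pi(0)\frac{sL^2}p.$$

By Markov's inequality, this event has posterior probability at most $p^{-1/2}$ w.h.p. Since $|\alpha|>L$ is negligible, $\Pi(\alpha\cap\alpha_0=\emptyset\mid y)\xrightarrow{\rm p}1$.

Outside negligible events, (A.12) and $n=O(L^3)$ give $\|\theta\|\le CL^{3/2}$, while $\|\theta_{\alpha_0}\|\le1$ whenever $\alpha\cap\alpha_0=\emptyset$. Thus $\|\hat\theta_{\alpha_0}\|\le1+o_p(1)$, which proves (ii).

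Finally, if $L^3/(n\ell^2)$ does not tend to zero, it is bounded below along a subsequence. Along that subsequence (ii) applies to any sufficiently small fixed $\beta_0$, which gives the last assertion. □
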